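\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\sRE}{\mathtt{sRE}^{\varepsilon}_{1/2}}
\newcommand{\sREn}{\mathtt{sRE}^{\varepsilon}_{n,n}}
\newcommand{\Err}{\mathtt{Err}^{\varepsilon}_{n}}

\title{On the Soft Rank Energy: Stability, a Regularization-Free\\ Convergence Constant, and Unbounded Support}
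\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the sample convergence of the soft rank energy, a multivariate two-sample statistic built from entropic optimal transport. For distributions on a ball of radius $r$ in $\mathbb{R}^d$ and regularization $\varepsilon$, Werenski, Masud, Murphy and Aeron proved an $n^{-1/2}$ rate whose constant contains the factor $\exp(22r^2/\varepsilon)$. We show that the error of the same estimator is at most $15\sqrt{d/n}$ plus a term of order $(1+r/\varepsilon)^{(d+3)/2}/n$, up to logarithms. The leading term thus depends neither on the regularization nor on the distributions, and it is minimax optimal up to a numerical factor. We also show that the exponent in the second term cannot be taken below $(d-1)/2$. Finally, we obtain the same leading term for distributions with unbounded support and a finite moment of order greater than $d+4$. The main tool is a stability inequality for the entropic rank map that is uniform in $\varepsilon$ and in the source measure.
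\end{abstract}

\section{Introduction}

A common approach to \emph{change point detection (CPD)} in a multivariate time series is to compare adjacent windows of $n$ observations by a goodness-of-fit (GoF) statistic. The sampling error of the statistic then determines how long the windows must be for a change of a given size to be visible.

The rank energy of Deb and Sen \cite{DS} is such a statistic, based on multivariate ranks defined by optimal transport. Its entropically regularized version, the soft rank energy, was introduced in \cite{MWMA} and applied to CPD by Werenski, Masud, Murphy and Aeron \cite{WMMA}. They prove that the plug-in estimate converges at the rate $n^{-1/2}$ for compactly supported measures. Their constant is exponential in $1/\varepsilon$, although it is for small $\varepsilon$ that the soft rank energy approximates the distribution-free rank energy. They leave subgaussian and subexponential measures as an open problem. Later results on entropic maps and potentials, reviewed in Section \ref{sec:stat}, have polynomial constants, but the bounds they give for this statistic still carry a power of $1/\varepsilon$ in the leading term.

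Our contributions are as follows.
\begin{enumerate}
\item \textbf{Stability Uniform in the Regularization}: Theorem \ref{thm:stab} bounds the first-order change of the entropic rank map by $\sqrt d$ times the $L^2$ change of the reference density, for every $\varepsilon$ and every compactly supported source.

\item \textbf{Sample Convergence with a Universal Constant}: Theorem \ref{thm:main}, our main result, bounds the error of the plug-in estimate by $15\sqrt{d/n}$ plus a term of order $1/n$, up to logarithms, that is polynomial in $r/\varepsilon$. The estimator and the assumptions are those of \cite{WMMA}.

\item \textbf{Unbounded Support}: Corollary \ref{cor:tails} extends the result to subexponential measures, which answers the question of \cite{WMMA}, and to measures with more than $d+4$ moments.

\item \textbf{Lower Bounds}: Theorem \ref{thm:lower} shows that no estimator improves on the leading term by more than a numerical factor, and that the exponent of $r/\varepsilon$ in the second term is within $2$ of the best possible one.
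\end{enumerate}

\section{Background}

We write $|\cdot|$ for the Euclidean norm, $B(0,r)$ for the closed ball, $\cP(A)$ for the probability measures on $A$, and $\mu f$ or $\mu(f)$ for $\int f\,d\mu$. The constants $c,C>0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $d$.

\subsection{Entropic Optimal Transport and Soft Rank Energy}

Let $Q$ be the uniform measure on $\Omega=[-\frac12,\frac12]^d$. The usual choice $[0,1]^d$ translates all ranks by the same vector and gives the same statistics. For $P$ with a finite second moment and $\varepsilon>0$, the \emph{entropic coupling} $\pi$ of $P$ and $Q$ is the unique minimizer of
\[
\int \tfrac12|x-u|^2\,d\pi(x,u)+\varepsilon\KL(\pi\,\|\,P\otimes Q)
\]
among couplings of $P$ and $Q$. The \emph{entropic rank map} of $P$ is $R(x)\triangleq\E_\pi[U\mid X=x]$.

\begin{definition}[\cite{MWMA}]
Let $R$ be the entropic rank map of $P=(P_X+P_Y)/2$. With $X,X'\sim P_X$ and $Y,Y'\sim P_Y$ independent, the \emph{soft rank energy} is given by
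\[
\sRE(P_X,P_Y)^2\triangleq 2\E|R(X)-R(Y)|-\E|R(X)-R(X')|-\E|R(Y)-R(Y')|.
\]
\end{definition}

\subsection{Estimating the Soft Rank Energy from Samples}

Let $N=2n$, and let $X_1,\dots,X_n\sim P_X$, $Y_1,\dots,Y_n\sim P_Y$ and $U_1,\dots,U_N\sim Q$ be independent. Let $P_N$ be the empirical measure of the pooled data and $Q_N$ that of the $U_j$.

\begin{definition}[\cite{WMMA}]
Let $\hat R(x)$ be the conditional mean of $U$ given $X=x$ under the entropic coupling of $P_N$ and $Q_N$. The \emph{sample soft rank energy} is given by
\[
\sREn(P_X,P_Y)^2\triangleq\frac1{n^2}\sum_{i,j=1}^n\Big(2|\hat R(X_i)-\hat R(Y_j)|-|\hat R(X_i)-\hat R(X_j)|-|\hat R(Y_i)-\hat R(Y_j)|\Big).
\]
\end{definition}

We study the error
\[
\Err(P_X,P_Y)\triangleq\E\big|\sREn(P_X,P_Y)^2-\sRE(P_X,P_Y)^2\big|.
\]

\section{Stability and Convergence of the Soft Rank Energy}\label{sec:main}

\subsection{Stability Properties of the Entropic Rank Map}

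Let $(X,U)\sim\pi$ and define the operators
\[
Th(x)\triangleq\E[h(U)\mid X=x],\qquad T^*k(u)\triangleq\E[k(X)\mid U=u],\qquad S\triangleq T^*T.
\]
Multiply each conditional law of $U$ given $X$ by $e^{th(u)}$ and renormalize it. The result is the entropic coupling of $P$ and a new reference measure. At $t=0$, the derivative of the new reference density is $h-Sh$, and the derivative of the rank map is $\Cov(U,h(U)\mid X=x)$. Our first result compares the two.

\begin{theorem}\label{thm:stab}
For every compactly supported $P$, every $\varepsilon>0$ and every $h\in L^2(Q)$,
\[
\E\big|\Cov(U,h(U)\mid X)\big|^2\le d\,\|h-Sh\|_{L^2(Q)}^2 .
\]
\end{theorem}

The proof is given in Section \ref{sec:pf_stab}. The inequality does not follow from the spectral gap of $S$, which closes as $\varepsilon\to0$. It also differs from the Lipschitz stability of entropic maps in the Wasserstein distance \cite{DNP}, whose constant depends on $\varepsilon$ in general. Its closest relative is Kolesnikov's generalized Talagrand inequality \cite[Section 4]{Kol}, which concerns unregularized maps and a strongly log-concave reference measure. Our proof applies a Bochner formula to each conditional law, using a linearized Knothe map \cite{Kno}. The uniform measure is not strongly log-concave, and we compensate with a concave weight, a device borrowed from $L^2$ estimates in complex analysis \cite{DF,OT}.

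\subsection{Statistical Properties}\label{sec:stat}

For $P_X,P_Y\in\cP(B(0,r))$, Theorem 4.6 of \cite{WMMA} states that
\begin{equation}\label{eq:old}
\Err(P_X,P_Y)\le\frac{24r\sqrt{1+\varepsilon^2}}{\sqrt{2n}}\exp(22r^2/\varepsilon)+8\sqrt{\frac{d\pi}{n}}.
\end{equation}
Its proof bounds the error of the statistic by the $L^2$ error of the map, which is estimated by the method of \cite{RS}. Several later works remove the exponential factor for maps and potentials. For bounded marginals, Stromme \cite{Str} bounds the squared error of the map by order $\varepsilon^{-1-d/2}n^{-1/2}$, and obtains the rate $1/n$ with a polynomial constant when one marginal lies on a manifold. Gonz\'alez-Sanz, Nutz and Stromme \cite{GNS} bound the squared error of the potentials by order $\varepsilon^{-7d-4}/n$ when both marginals have densities bounded above and below on convex sets. Uniform bounds under further stability hypotheses appear in \cite{Bel}.

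The closest result in form to ours concerns the entropic \emph{cost}. Under the density assumptions just mentioned, \cite{GNS} gives a variance of order $1/n$ that is free of $\varepsilon$, and a bias of order $\varepsilon^{-4d-2}/n$. That variance bound uses the fact that the cost is an optimal value, whereas the soft rank energy is a nonsmooth function of the optimizer. When both marginals are arbitrary and $d>4$, a power of $1/\varepsilon$ in front of $n^{-1/2}$ appears in the minimax rate even for the cost \cite{LOW}. We show that the uniform reference measure is enough to remove it for the soft rank energy, with no regularity of $P_X$ or $P_Y$.

\begin{theorem}\label{thm:main}
There is a constant $C_d$, depending only on $d$, such that for all $n\ge1$, $\varepsilon,r>0$ and $P_X,P_Y\in\cP(B(0,r))$,
\[
\Err(P_X,P_Y)\le15\sqrt{\frac dn}+C_d\Big(1+\frac r\varepsilon\Big)^{\frac{d+3}2}\,\frac{(\log 2n)^{\frac{3d}2+2}}{n}.
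\]
\end{theorem}

The proof is given in Section \ref{sec:pf_main}. We replace $P$ by $P_N$ and then $Q$ by $Q_N$, so that each step starts from a problem with uniform reference measure. In each step we expand the statistic to first order in the map. The linear term is, up to a small error, an empirical mean whose variance is controlled by Theorem \ref{thm:stab}. The remainder needs care, since $|\cdot|$ is singular at the origin and the ranks may cluster. We show that it is nevertheless quadratic in the error of the coupling, up to one logarithm.

\begin{remark}
The error is at most $16\sqrt{d/n}$ as soon as $n\ge C_d^2(1+r/\varepsilon)^{d+3}(\log2n)^{3d+4}$. In particular $\varepsilon$ may decrease like $n^{-b}$ for any $b<1/(d+3)$ with no loss in the rate. We do not track the growth of $C_d$, so \eqref{eq:old} may still be the smaller bound when $d$ and $\varepsilon$ are large and $n$ is moderate.
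\end{remark}

\subsection{Measures with Unbounded Support}

For a subgaussian source, \cite{MWMA} bounds the squared error of the map by order $n^{-1/2}\log n$, and treats the statistic by resampling and out-of-sample extension. For a batched estimator of the map, \cite{WMA} obtains $n^{-1/3}$ with a constant polynomial in $1/\varepsilon$. Since $r$ does not enter the leading term of Theorem \ref{thm:main}, a truncation gives the parametric rate for the unmodified statistic.

\begin{corollary}\label{cor:tails}
Let $P=(P_X+P_Y)/2$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\int e^{|x|/\sigma}dP\le2$, then for every $n\ge1$,
\[
\Err(P_X,P_Y)\le15\sqrt{\frac dn}+C\Big(1+\frac\sigma\varepsilon\Big)^{\frac{d+3}2}\,\frac{(\log2n)^{2d+4}}n .
\]
\item[(ii)] If $\int|x|^q\,dP<\infty$ for some $q>d+4$, then $\limsup_{n\to\infty}\sqrt n\,\Err(P_X,P_Y)\le15\sqrt d$.
\end{enumerate}
\end{corollary}

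The proof is given in Section \ref{sec:pf_tails}.

\subsection{Lower Bounds}

Both terms in Theorem \ref{thm:main} are needed.

\begin{theorem}\label{thm:lower}
There are a numerical constant $c_0>0$ and constants $\eta_d,n_d$ with the following properties.
\begin{enumerate}
\item[(i)] If $r/\varepsilon\ge\eta_d$, then for every $n$ and every estimator $\hat\theta$ based on the samples, there are $P_X,P_Y\in\cP(B(0,r))$ with $\E|\hat\theta-\sRE(P_X,P_Y)^2|\ge c_0\sqrt{d/n}$.
\item[(ii)] If $d\ge2$, $n\ge n_d$ and $r/\varepsilon\ge2\sqrt d\,n^{2/(d-1)}$, then there are $P_X,P_Y\in\cP(B(0,r))$ with $\Err(P_X,P_Y)\ge(\log n)^{-2d^2}$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:pf_lower}. By (i), the minimax risk lies between $c_0\sqrt{d/n}$ and $16\sqrt{d/n}$ when $r/\varepsilon\ge\eta_d$ and $n$ is as in the preceding remark. By (ii), for $d\ge2$ Theorem \ref{thm:main} is false if $(d+3)/2$ is replaced by any number less than $(d-1)/2$, whatever the constants and the power of the logarithm. The example in (ii) lies in a hyperplane. Its population ranks stay in that hyperplane, while its sample ranks inherit the last coordinates of a few reference points.

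\section{Conclusion and Future Work}

The regularization and the size of the support enter the error bound for the soft rank energy only at second order, and the optimal first-order constant is of order $\sqrt d$. We have not found the exact second-order exponent, which lies between $(d-1)/2$ and $(d+3)/2$. Nor do we claim that the moment condition $q>d+4$ is optimal. It would also be useful to treat deterministic reference points, such as Halton sequences, which our argument does not cover.

\appendix

\section{Proofs from Section \ref{sec:main}}

The coupling depends on the cost only through $x\cdot u/\varepsilon$. We therefore replace $x$ by $x/\varepsilon$ and \emph{take $\varepsilon=1$ throughout the appendix}. For compactly supported $P$, the coupling then has density
\[
p(x,u)=\exp\big(x\cdot u-\varphi(x)-\psi(u)\big)
\]
with respect to $P\otimes Q$, where $\varphi,\psi$ are smooth and convex (see Section \ref{sec:dual}).

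\subsection{Proof of Theorem \ref{thm:stab}}\label{sec:pf_stab}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stab}}]
Both sides are continuous on $L^2(Q)$, so we may assume that $h$ is smooth on the closed cube. Put $k=Th$, $m=Sh$, and
\[
a=h(u)-k(x),\qquad b=m(u)-k(x),\qquad \rho=h(u)-m(u)=a-b.
\]
All derivatives below are in $u$, and $\E$ denotes integration against $\pi$.

For each $x$, Lemma \ref{lem:knothe} gives a smooth field $v=v(x,u)$ such that $\dv(pv)=-ap$, the matrix $Dv$ is triangular, and $v_i=0$ on the faces $u_i=\pm\frac12$. Integration by parts gives, for smooth $\chi$,
\begin{equation}\label{eq:ibp}
\int v\cdot\nabla\chi\;p\,du=\int a\chi\,p\,du .
\end{equation}
Taking $\chi=u_i$ shows that $\Cov(U,h(U)\mid X)=\E[v\mid X]$. It therefore suffices to prove that $\E|v|^2\le d\,\E\rho^2$.

Let $y=(Dv)v$. Its component $y_i=v\cdot\nabla v_i$ vanishes on the faces $u_i=\pm\frac12$, because $v_i$ and its tangential derivatives vanish there. Differentiating the identity $\dv v+(x-\nabla\psi)\cdot v=-a$ along $v$ gives
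\[
p^{-1}\dv(py)=\tr\big((Dv)^2\big)+v\cdot D^2\psi\,v-v\cdot\nabla h .
\]
Here $\tr((Dv)^2)=\sum_i(\partial_iv_i)^2\ge0$ by triangularity. Multiply by $\omega(u)=d/4-|u|^2\ge0$ and integrate. By \eqref{eq:ibp} with $\chi=u\cdot v$, the left side becomes
\[
2\E[u\cdot y]=2\E\big[v\cdot\nabla(u\cdot v)-|v|^2\big]=2\E[a\,u\cdot v]-2\E|v|^2 .
\]
Hence
\begin{equation}\label{eq:boch}
2\E|v|^2\le2\E[a\,u\cdot v]+\E\big[\omega\,(v\cdot\nabla h-v\cdot D^2\psi\,v)\big].
\end{equation}
Now $D^2\psi(u)=\Cov(X\mid U=u)$ and $\nabla m(u)=\Cov(X,k(X)\mid U=u)$. So for each fixed vector $w$,
\[
0\le\Var\big(w\cdot X-k(X)\mid U=u\big)=w\cdot D^2\psi(u)\,w-2w\cdot\nabla m(u)+\E[b^2\mid U=u].
\]
We apply this pointwise with $w=v(x,u)$. Since $\nabla(h-2m)=\nabla(\rho-b)$, \eqref{eq:boch} yields
\[
2\E|v|^2\le2\E[(\rho+b)\,u\cdot v]+\E[\omega\,v\cdot\nabla(\rho-b)]+\E[\omega b^2].
\]
By \eqref{eq:ibp} with $\chi=\omega(\rho-b)$, the middle term equals $\E[\omega(\rho^2-b^2)]+2\E[(\rho-b)\,u\cdot v]$. All terms containing $b$ cancel, and we are left with
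\[
2\E|v|^2\le4\E[\rho\,u\cdot v]+\E[\omega\rho^2].
\]
Completing the square and using $|u|^2\le d/4$ gives
\[
2\E|v-\rho u|^2\le\E\big[(d/4+|u|^2)\rho^2\big]\le\tfrac d2\,\E\rho^2 .
\]
Thus $v-\rho u$ and $\rho u$ both have $L^2(\pi)$ norm at most $\frac{\sqrt d}2\|\rho\|_{L^2(Q)}$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf_main}

Let $\eta$ be the value of $1+r/\varepsilon$, so that the rescaled data lie in $B(0,\eta)$. Both statistics are bounded by $2\sqrt d$, so we may assume $\eta\le N$. Set
\begin{equation}\label{eq:params}
L\triangleq\log(eN),\qquad H\triangleq\eta^{d/2}L^{3d/2+1},\qquad\delta\triangleq\eta H/N .
\end{equation}
The second term in the theorem is comparable to $\sqrt\eta L\delta$.

Attach the label $s=1$ to the $X_i$ and $s=-1$ to the $Y_i$, and write $\xi=(x,s)$. We regard $P=\frac12(P_X\otimes\delta_1+P_Y\otimes\delta_{-1})$ and $P_N$ as laws of labelled points. The cost ignores the label, so densities and rank maps are unchanged. The points $\xi_1,\dots,\xi_N$ are independent, and the average of their laws is $P$. Define
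\[
\En(\mu,R)\triangleq-4\iint ss'\,|R(x)-R(x')|\,d\mu(\xi)\,d\mu(\xi').
\]
For $j=0,1,2$, let $\pi_j,p_j,R_j$ be the coupling, density and rank map for the pairs $(P,Q)$, $(P_N,Q)$ and $(P_N,Q_N)$ respectively. The population statistic is $\En(P,R_0)$ and the sample statistic is $\En(P_N,R_2)$.

Let $e(a)=a/|a|$, with $e(0)=0$, and let $D(a,b)=|b|-|a|-e(a)\cdot(b-a)\ge0$. For $j=1,2$ put
\begin{align*}
F_j(\xi)&\triangleq-8s\int s'\,e\big(R_{j-1}(x)-R_{j-1}(x')\big)\,dP_N(\xi'),\\
D_j(x,x')&\triangleq D\big(R_{j-1}(x)-R_{j-1}(x'),\,R_j(x)-R_j(x')\big).
\end{align*}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The mean of $\En(P_N,R_0)$ differs from $\En(P,R_0)$ only through the diagonal terms, hence by at most $2\sqrt d/n$. Changing one observation changes $\En(P_N,R_0)$ by at most $4\sqrt d/n$. By the Efron--Stein inequality its variance is at most $\frac14\cdot2n\cdot16d/n^2=8d/n$.

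Since $e$ is odd, for $j=1,2$ we have the identity
\[
\En(P_N,R_j)-\En(P_N,R_{j-1})=\int F_j\cdot(R_j-R_{j-1})\,dP_N-4\iint ss'D_j\,dP_N\,dP_N .
\]
Lemmas \ref{lem:linear} and \ref{lem:remainder} below therefore give
\[
\Err(P_X,P_Y)\le\sqrt{8d/n}+16\sqrt{d/N}+C\sqrt\eta L\delta=10\sqrt2\sqrt{d/n}+C\sqrt\eta L\delta,
\]
and $10\sqrt2<15$.
\end{proof}

Both lemmas use Lemma \ref{lem:one} in two ways: for the pair $(P,Q)$ with $P$ sampled, and, conditionally on the data, for the pair $(P_N,Q)$ with $Q$ sampled. In particular, the functions
\[
\zeta_1(x)\triangleq\int(\sqrt{p_1}-\sqrt{p_0})^2(x,u)\,dQ(u),\qquad\zeta_2(x)\triangleq\int(\sqrt{p_2}-\sqrt{p_1})^2(x,u)\,dQ_N(u)
\]
satisfy
\begin{equation}\label{eq:hell}
\E\,P_N\zeta_j\lesssim\delta,\qquad j=1,2.
\end{equation}

\begin{lemma}\label{lem:linear}
For $j=1,2$, we have $\E\big|\int F_j\cdot(R_j-R_{j-1})\,dP_N\big|\le8\sqrt{d/N}+C\sqrt\eta L\delta$.
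\end{lemma}

\begin{proof}
Let $j=2$ and condition on the data. This fixes $F_2$, and $|F_2|\le8$. Lemma \ref{lem:decomp} for the pair $(P_N,Q)$ gives a decomposition
\[
F_2(\xi)\cdot(u-R_1(x))=\alpha(x)+\beta(u)+f^\perp(\xi,u),
\]
with $P_N\alpha=Q\beta=0$, $\|\beta\|_{L^2(Q)}\le8\sqrt d$, and $f^\perp$ degenerate with $\sup|f^\perp|\lesssim\sqrt\eta L$. Integrating against $\pi_2$ yields
\[
\int F_2\cdot(R_2-R_1)\,dP_N=Q_N\beta+\pi_2f^\perp .
\]
We have $\E|Q_N\beta|\le8\sqrt{d/N}$, and $\E|\pi_2f^\perp|\lesssim\sqrt\eta L\delta$ by Lemma \ref{lem:one}.

Let $j=1$. Define $\bar F$ like $F_1$ but with $P$ in place of $P_N$, so that $\bar F$ is deterministic. The same argument for the pair $(P,Q)$ gives $\int\bar F\cdot(R_1-R_0)\,dP_N=P_N\alpha+\pi_1f^\perp$, with new $\alpha$ and $f^\perp$. The same bounds hold, because $P_N\alpha$ has mean $P\alpha=0$ and variance at most $P(\alpha^2)/N$.

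It remains to replace $\bar F$ by $F_1$. Given $\xi_i$, the vector $F_1(\xi_i)$ is an average of independent bounded terms whose mean is within $C/N$ of $\bar F(\xi_i)$. Hence $\E\,P_N|F_1-\bar F|^2\lesssim1/N$. Also $|R_1-R_0|^2\lesssim\zeta_1$, as total variation is bounded by Hellinger distance. By Cauchy--Schwarz and \eqref{eq:hell}, the replacement costs at most $C\sqrt{\delta/N}\le C\delta$.
\end{proof}

\begin{lemma}\label{lem:remainder}
For $j=1,2$, we have $\E\iint D_j\,dP_N\,dP_N\lesssim L\delta$.
\end{lemma}

\begin{proof}
For $a,b\ne0$, we have $D(a,b)=\frac12|b|\,|e(a)-e(b)|^2$ and $|e(a)-e(b)|\le2|a-b|/\max(|a|,|b|)$. Thus
\begin{equation}\label{eq:D}
D(a,b)\le\frac{2|a-b|^2}{\max(|a|,|b|)}\le4|a-b|,
\end{equation}
and this also holds when exactly one of $a,b$ is zero.

In both cases we compare with the intermediate problem $(P_N,Q)$. Let $(\tilde p,\tilde R,\tilde Q)$ be $(p_0,R_0,Q)$ if $j=1$, and $(p_2,R_2,Q_N)$ if $j=2$. Fix data points $x\ne x'$, and define functions of $u$ by
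\[
\ell=p_1(x,\cdot)+p_1(x',\cdot),\qquad w=\big(p_1(x,\cdot)-p_1(x',\cdot)\big)/\ell .
\]
Define $\tilde\ell,\tilde w$ in the same way from $\tilde p$. Put
\[
\lambda=\ell Q,\qquad\lambda^\circ=\ell\tilde Q,\qquad\tilde\lambda=\tilde\ell\tilde Q,\qquad V=\lambda(w^2)>0,\qquad V^\circ=\lambda^\circ(w^2).
\]
Then $\lambda(w)=\tilde\lambda(\tilde w)=0$, $R_1(x)-R_1(x')=\lambda(uw)$ and $\tilde R(x)-\tilde R(x')=\tilde\lambda(u\tilde w)$.

Both $w$ and $\tilde w$ have the form $\tanh(\frac12(x-x')\cdot u+\text{const})$. So $w-\tilde w$ has constant sign, and
\[
\tilde\lambda(|w-\tilde w|)=|\tilde\lambda(w)|=|(\tilde\lambda-\lambda)(w)|.
\]
With $\bar u=(1,u)\in\mathbb{R}^{d+1}$, it follows that
\[
\Gamma\triangleq|\tilde\lambda(u\tilde w)-\lambda(uw)|\lesssim|(\tilde\lambda-\lambda)(\bar uw)|.
\]
Let $\zeta=\zeta_j(x)+\zeta_j(x')$. The triangle inequality in $\mathbb{R}^2$ gives $\int(\tilde\ell^{1/2}-\ell^{1/2})^2d\tilde Q\le\zeta$. Since $|w|\le1$, expanding the square of $\tilde\ell^{1/2}$ around $\ell^{1/2}$ and using Cauchy--Schwarz gives
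\[
\int|w|\,|\tilde\ell-\ell|\,d\tilde Q\le2\sqrt{\zeta V^\circ}+\zeta\le2\sqrt{2\zeta V}+2\zeta+(V^\circ-2V)_+ .
\]
Moreover $(V^\circ-2V)_+\le(V^\circ-V)^2/V$. Hence $\Gamma\lesssim\Gamma_1+\Gamma_2$, where
\[
\Gamma_1=\sqrt{\zeta V}+|(\lambda^\circ-\lambda)(\bar uw)|,\qquad\Gamma_2=\zeta+(V^\circ-V)^2/V .
\]
Let $W(x,x')=V/|R_1(x)-R_1(x')|$. Using the first bound in \eqref{eq:D} if $\Gamma_1\ge\Gamma_2$, and the second otherwise, we get
\[
D_j(x,x')\lesssim W(x,x')\,\Gamma_1^2/V+\Gamma_2 .
\]
If $j=1$, then $\lambda^\circ=\lambda$. If $j=2$, then given the data, $(\lambda^\circ-\lambda)(\bar uw)$ and $V^\circ-V$ are centered empirical means. Their second moments are at most a constant times
\[
Q(w^2\ell^2)/N\le V\big(M(x)+M(x')\big)/N,\qquad\text{where }M(x)=\sup_{u\in\Omega}p_1(x,u).
\]
In both cases, with $\chi(x)=\E[\zeta_j(x)\mid\text{data}]+M(x)/N$,
\[
\E[D_j(x,x')\mid\text{data}]\lesssim\big(1+W(x,x')\big)\big(\chi(x)+\chi(x')\big).
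\]
The function $W$ is symmetric and $D_j(x,x)=0$. So Lemma \ref{lem:cluster} for the pair $(P_N,Q)$ bounds the double integral by $CL\,P_N\chi$. Finally, $\E\,P_N\chi\lesssim\delta$ by \eqref{eq:hell}, \eqref{eq:sup} and Lemma \ref{lem:cover}(i).
\end{proof}

\subsection{Proof of Corollary \ref{cor:tails}}\label{sec:pf_tails}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:tails}}]
Let $\bar x$ be the projection of $x$ onto $B(0,r)$. Let $\bar p,\bar R$ be the density and rank map for the projected measure, and put $\bar\pi=\bar p(\bar x,u)\,P\otimes Q$. This is a coupling of $P$ and $Q$. Up to an additive constant, the entropic objective of a coupling $\gamma$ of $P$ and $Q$ equals $\KL(\gamma\,\|\,\bar\pi)-\int(x-\bar x)\cdot u\,d\gamma$. Comparing the minimizer $\pi$ with $\bar\pi$ gives
\[
\KL(\pi\,\|\,\bar\pi)\le\sqrt d\,\tau(r),\qquad\tau(r)\triangleq\int(|x|-r)_+\,dP .
\]
Pinsker's inequality for the conditional laws gives $\int|R(x)-\bar R(\bar x)|\,dP\lesssim\sqrt{\tau(r)}$. So projecting $P_X$ and $P_Y$ changes the population statistic by at most $C\sqrt{\tau(r)}$. The same argument applies to $(P_N,Q_N)$, and by Jensen's inequality the sample statistic changes by at most $C\sqrt{\tau(r)}$ in mean. Theorem \ref{thm:main} for the projected measures now gives
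\[
\Err(P_X,P_Y)\le15\sqrt{d/n}+C_d(1+r)^{\frac{d+3}2}(\log2n)^{\frac{3d}2+2}/n+C\sqrt{\tau(r)} .
\]
In case (i), $\tau(r)\le2\sigma e^{-r/\sigma}$, and we take $r=2\sigma\log2n$. In case (ii), $\tau(r)\le r^{1-q}\int|x|^qdP$. Taking $r=n^b$ with $1/(q-1)<b<1/(d+3)$ makes the last two terms $o(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf_lower}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(i)}]
We first find a pair whose statistic is of order $\sqrt d$; in this paragraph we let $\varepsilon$ vary. Choose $\rho$ with $Q(B(0,\rho))=\frac12$. This ball has volume at most $(2\pi e\rho^2/d)^{d/2}$, so $\rho^2\ge d/(8\pi e)$. Let $P_X=\delta_0$, and let $P_Y$ be uniform on $\Omega\setminus B(0,\rho)$. The gradient of the convex function $\frac12\max(|u|^2,\rho^2)$ pushes $Q$ to $P$, so it induces the unique unregularized optimal coupling. The entropic couplings converge weakly to that coupling as $\varepsilon\to0$ \cite{Nutz}. Since $0$ is isolated in the support of $P$, it follows that $\E|R(Y)-Y|\to0$. Also $R(0)=0$ by symmetry. Using the symmetry of $Y'$ and the concavity of the square root,
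\[
\sRE(P_X,P_Y)^2\to2\E|Y|-\E|Y-Y'|\ge\E\Big[|Y|+|Y'|-\sqrt{|Y|^2+|Y'|^2}\Big]\ge(2-\sqrt2)\rho .
\]
By scaling, whenever $r/\varepsilon\ge\eta_d$ there is thus a pair in $\cP(B(0,r))$ whose statistic $\theta$ is at least $\rho/2$.

For that pair let $P_X^t=\frac{1+t}2P_X+\frac{1-t}2P_Y$ and $P_Y^t=\frac{1-t}2P_X+\frac{1+t}2P_Y$. The pooled measure does not depend on $t$, so the statistic equals $t^2\theta$. Take $t_0=\frac12$ and $t_1=\frac12+\frac1{4\sqrt n}$. The two values differ by at least $\theta/(4\sqrt n)$. For each observation, the relative entropy is at most the $\chi^2$ divergence of the mixing weights, which is $\frac43(t_1-t_0)^2=\frac1{12n}$. So the laws of the full samples are within total variation $\sqrt{1/12}<\frac12$. By Le Cam's two-point inequality, one of the two risks is at least $\theta/(16\sqrt n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(ii)}]
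Let $k=d-1$, $a=N^{2/k}$, $L=\log(eN)$ and $\Omega'=[-\frac12,\frac12]^k$. In this proof a prime denotes the first $k$ coordinates. Let $A_\pm\subset\Omega'$ be the cubes of side $\ell=c_1L^{-k}$ centered at $\pm\frac38e_1$, where $c_1$ will be chosen small, and put $q=\ell^k$. Let $P_X$ and $P_Y$ be the laws of $(aV,0)$, where $V\in\Omega'$ has density $1+1_{A_+}-1_{A_-}$ and $1-1_{A_+}+1_{A_-}$ respectively. They are supported in a ball of radius $a\sqrt k/2\le2\sqrt d\,n^{2/k}$.

Write $V_1,\dots,V_N$ for the pooled sample in random order, $s_i$ for its labels, and $\gamma$ for $N$ times the matrix of the sample coupling. The matrix $\gamma$ is doubly stochastic and independent of the last coordinates $U_{j,d}$. The sample ranks are $\hat R_i=(\hat R_i',Z_i)$, where $Z_i=\sum_j\gamma_{ij}U_{j,d}$.

\emph{Step 1: the first $k$ coordinates.} The population and sample couplings both minimize $\frac a2\int|v-u'|^2$ plus relative entropy. Divide $\Omega'$ into $m^k$ equal cubes, with $m=\lceil N^{1/(2k)}\rceil$. As a competitor, couple as much mass as possible within these cubes, independently in each cube. Its relative entropy is $k\log m$ in the population problem and at most $\log N$ in the sample problem. Its expected squared displacement is $O(m^{-2}+\sqrt{m^k/N})$. By Jensen's inequality,
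\begin{equation}\label{eq:first}
\int_{\Omega'}|R'(av,0)-v|\,dv+\E\frac1N\sum_i|\hat R_i'-V_i|\lesssim N^{-c}.
\end{equation}
The population density does not depend on $u_d$, so the last coordinate of $R$ vanishes on the support of $P$. Therefore
\begin{equation}\label{eq:pop}
\sRE(P_X,P_Y)^2=4q^2\big(\tfrac32+O(\ell)\big)+O(N^{-c}).
\end{equation}

\emph{Step 2: the rows of $\gamma$ are concentrated.} We claim that with probability $1-O(1/N)$,
\begin{equation}\label{eq:rows}
\theta_i\triangleq\sum_j\gamma_{ij}^2\ge c_2L^{-k}\quad\text{for all }i,
\end{equation}
where $c_2$ does not depend on $c_1$. Ellipsoids form a VC class. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, with probability $1-O(1/N)$ the following holds for each of the three samples and every ellipsoid: the number of sample points in it lies between half its mean minus $CL$ and twice its mean plus $CL$. We work on this event.

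By \eqref{eq:schr}, $\gamma_{ij}=e^{-G_i(U_j')}$, where the $G_i$ are convex, $\sum_ie^{-G_i}\equiv1$, and $G_i-G_l$ is affine with gradient $a(V_l-V_i)$. In particular $G_i\ge0$. The convex set $K=\{u\in\Omega':G_i(u)\le2\log N\}$ carries mass at least $1-1/N$ of row $i$. It has nonempty interior, because some $\gamma_{ij}\ge1/N$. John's theorem gives a point $z$ and a centered ellipsoid $E$ with $z+E\subset K\subset z+kE$.

Suppose that $U_j'\in z+E/2$ and $\gamma_{lj}\ge N^{-2}$. For every $u\in z+E$,
\[
a(V_l-V_i)\cdot(u-U_j')\le G_i(u)+G_l(U_j')\le4\log N .
\]
The vectors $u-U_j'$ cover $E/2$. Hence $V_l\in V_i+(8\log N/a)E^\circ$, where $E^\circ$ is the polar of $E$. This ellipsoid has volume at most $CL^k/(N^2\vol E)$. Each column $j$ with $U_j'\in z+E/2$ gives mass at least $\frac12$ to such rows $l$, and each row has total mass one. Counting columns and rows gives
\[
N\vol E\lesssim L+\frac{L^k}{N\vol E},\qquad\text{so}\qquad N\vol E\lesssim L^k .
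\]
Thus $K$ contains $O(L^k)$ reference points, and \eqref{eq:rows} follows by Cauchy--Schwarz.

\emph{Step 3: the bias.} The sample statistic is $-4N^{-2}\sum_{i,l}s_is_l|\hat R_i-\hat R_l|$. Let $N_\pm$ be the number of $V_i$ in $A_\pm$, so that $\E|N_\pm-Nq|\le\sqrt N$. Given the $V_i$ and the $U_j$, the label of a point in $A_\pm$ is $\pm1$. The remaining labels are uniform over the sign patterns with sum $N_--N_+$. Consequently the terms with $V_i$ or $V_l$ outside $A_+\cup A_-$ have total conditional mean $O((|N_+-N_-|+1)/N)$, and contribute $O(N^{-1/2})$ to the expectation.

For two points in the same cube we use $|\hat R_i-\hat R_l|\ge(Z_i-Z_l)^2$, which holds because $|Z_i-Z_l|\le1$. For points in different cubes we use
\[
|\hat R_i-\hat R_l|\le\tfrac34+\tfrac23(Z_i-Z_l)^2+C\ell+|\hat R_i'-V_i|+|\hat R_l'-V_l| .
\]
Averaging $(Z_i-Z_l)^2$ over the $U_{j,d}$ gives $(\theta_i+\theta_l-2\sum_j\gamma_{ij}\gamma_{lj})/12$, and $\sum_{i,l,j}\gamma_{ij}\gamma_{lj}=N$. Summing, and using \eqref{eq:first} and \eqref{eq:rows},
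\begin{align*}
\E\,\sREn(P_X,P_Y)^2&\le4q^2\big(\tfrac32+C\ell\big)-\frac{2q}{9N}\,\E\sum_{V_i\in A_+\cup A_-}\theta_i+O(N^{-c})\\
&\le4q^2\big(\tfrac32+C\ell-\tfrac19c_2L^{-k}\big)+O(N^{-c}).
\end{align*}
Choose $c_1$ small compared with $c_2$. By \eqref{eq:pop}, for large $n$ the absolute bias is at least $cL^{-k(2k+1)}$. Since $k(2k+1)<2d^2$, the result follows.
\end{proof}

\section{Background and Estimates for Entropic Optimal Transport}

\subsection{Dual Optimality Conditions}\label{sec:dual}

For compactly supported marginals $P'$ and $Q'$, the entropic coupling has density $e^{x\cdot u-\varphi(x)-\psi(u)}$ with respect to $P'\otimes Q'$, where
\begin{equation}\label{eq:schr}
\varphi(x)=\log\int e^{x\cdot u-\psi(u)}\,dQ'(u),\qquad\psi(u)=\log\int e^{x\cdot u-\varphi(x)}\,dP'(x);
\end{equation}
see \cite{Nutz}. We use \eqref{eq:schr} to define the potentials, and with them all conditional expectations, at every point. If $P'\in\cP(B(0,\eta))$ and $Q'\in\cP(\Omega)$, then $\varphi$ is $\frac{\sqrt d}2$-Lipschitz and $\psi$ is $\eta$-Lipschitz. So they oscillate by at most $\sqrt d\,\eta$ on $B(0,\eta)$ and $\Omega$ respectively.

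From now on, $1\le\eta\le N$, the quantities $L,H,\delta$ are as in \eqref{eq:params}, and $P$ is an \emph{arbitrary} law of labelled points of $B(0,\eta)$. The objects $\pi,p,R,T,S$ refer to the pair $(P,Q)$. The density $p(x,\cdot)$ is log-concave on $\Omega$, and for $x\in B(0,\eta)$,
\begin{equation}\label{eq:sup}
\sup_{u\in\Omega}p(x,u)\lesssim\eta^d,\qquad\sup_{u\in\Omega}p(x,u)\le2^d\int p(x,u)^2\,dQ(u).
\end{equation}
The first bound holds because $\log p(x,\cdot)$ is $2\eta$-Lipschitz. For the second, let $u_*$ be a maximizer and integrate $p(x,u)p(x,u_*)\le p(x,\frac{u+u_*}2)^2$ over $u$.

\subsection{Dual Results}

We begin with a complexity bound. It uses Minty's parametrization of monotone sets, which was applied to entropic transport in \cite{CPT}.

\begin{lemma}\label{lem:cover}
(i) We have $\iint p^2\,dP\,dQ\lesssim H$.

(ii) Let $(\mathcal Z,\mathcal Y)$ be $(B(0,\eta),\Omega)$ or $(\Omega,B(0,\eta))$. The class of functions $y\mapsto\log\int e^{z\cdot y}d\nu(z)$ on $\mathcal Y$, with $\nu\in\cP(\mathcal Z)$, has a $C/N$-net in the supremum norm with at most $e^{CH}$ elements.
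\end{lemma}

\begin{proof}
Replace $x$ by $x/\sqrt\eta$ and $u$ by $\sqrt\eta\,u$. This preserves $x\cdot u$ and places both variables in $B(0,b)$, where $b=\sqrt{d\eta}$. Let $A$ and $B$ range over the $O(b^d)$ half-open unit lattice cubes meeting this ball, with centers $z_A$ and $y_B$. Fix $\nu$, and put
\[
g(y)=\log\int e^{z\cdot y}d\nu(z),\qquad d\nu_y(z)=e^{z\cdot y-g(y)}d\nu(z).
\]
Let $t=CL$, with $C$ so large that $b^{2d}e^{-t}$ is at most a small constant times $1/N$. Call $(A,B)$ \emph{active} if $\nu_y(A)>e^{-t}$ for some $y\in B$, and fix such a witness $y$.

Let $(A,B)$ and $(A',B')$ be active with witnesses $y$ and $y'$. Then
\[
g(y')-g(y)=\log\int e^{z\cdot(y'-y)}d\nu_y(z)\ge-t+z_A\cdot(y'-y)-\tfrac{\sqrt d}2|y-y'| .
\]
Adding the symmetric inequality gives $(z_A-z_{A'})\cdot(y-y')\ge-2t-\sqrt d\,|y-y'|$. If $z_A+y$ and $z_{A'}+y'$ lie in the same unit cube, this implies $|y-y'|^2\le2t+2\sqrt d\,|y-y'|$, so $|y-y'|\lesssim\sqrt t$. There are $O(b^d)$ choices for the cube containing $z_A+y$, then $O(t^{d/2})$ choices for $B$, and then $O(1)$ choices for $A$. Hence there are $O(b^dt^{d/2})$ active pairs.

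(i) Take $\nu$ proportional to $e^{-\varphi}P$, so that $\nu_y=p(\cdot,y)P$. For $z,z'\in A$ and $y,y'\in B$, we have $p(z,y)p(z',y')\le e^dp(z,y')p(z',y)$. Integrating over $(z',y')\in A\times B$ gives $p(z,y)\,\pi(A\times B)\le e^d\nu_y(A)$. So $\int_{A\times B}p\,d\pi$ is at most $e^d$ for an active pair, and at most $e^{d-t}$ otherwise. Summing over pairs proves (i).

(ii) For $z\in A$ and $y\in B$, write
\begin{equation}\label{eq:factor}
e^{z\cdot y-g(y)}=e^{z\cdot y_B}\;e^{z_A\cdot(y-y_B)-g(y)}\;e^{(z-z_A)\cdot(y-y_B)} .
\end{equation}
The last exponent is at most $d/4$ in absolute value. Define
\[
\Theta(z)=\sum_{(A,B)\text{ inactive}}1_A(z)\sup_{y\in B}e^{z\cdot y-g(y)} .
\]
Each supremum is at most $e^{d/2}$ times the value at a maximizer of the middle factor of \eqref{eq:factor} over the closure of $B$. That point does not depend on $z\in A$, so $\nu\Theta\lesssim b^{2d}e^{-t}$.

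The integrals of any $m$ integrable functions are reproduced by a nonnegative measure with at most $m$ atoms \cite{BT}. Apply this to $1$, to $\Theta$, and to the functions $1_A(z)e^{z\cdot y_B}(z-z_A)^\kappa$, for active $(A,B)$ and multi-indices $\kappa$ of degree at most $t$. We obtain $\tilde\nu\in\cP(\mathcal Z)$ with at most $m\lesssim b^dt^{3d/2}$ atoms.

Fix $y\in B$. The cubes $A$ with $(A,B)$ inactive contribute at most $\nu\Theta$ to the integral of \eqref{eq:factor} under either measure. On an active cube, replace the last exponential by its Taylor polynomial of degree $\lfloor t\rfloor$, which has relative error $O(e^{-t})$. The resulting integrals under $\nu$ and $\tilde\nu$ agree, and the two errors are $O(e^{-t}\nu_y(A))$ by the constraint with $\kappa=0$. Hence
\[
\Big|\int e^{z\cdot y-g(y)}d\tilde\nu(z)-1\Big|\lesssim b^{2d}e^{-t}.
\]
So $g$ is within $1/N$ of a function $\log\sum_{i\le m}w_ie^{z_i\cdot y}$ with $\sum_iw_i=1$. Raise each weight to at least $e^{-2b^2}/(mN)$, round $\log w_i$ to precision $1/N$, and round $z_i$ to precision $1/(bN)$. This changes the function by $O(1/N)$ and leaves $e^{O(L)}$ possibilities per atom. Since $mL\lesssim H$, this proves (ii).
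\end{proof}

The next lemma adapts an argument of Delalande \cite{Del}; see also \cite{CDV}.

\begin{lemma}\label{lem:gap}
(i) On mean-zero functions in $L^2(Q)$, the norm of $S$ is at most $1-c/\eta$.

(ii) If $Z(x,u)=Z_1(x)+Z_2(u)$ satisfies $|Z|\le2\sqrt d\,\eta$ and $\pi(e^Z)=1$, then $\Var_PZ_1+\Var_QZ_2\lesssim-\eta\,\pi(Z)$.
\end{lemma}

\begin{proof}
For bounded $k$, put $h_t=\log T^*(e^{tk})$. By \eqref{eq:schr}, $\psi(u)+h_t(u)$ is jointly convex in $(t,u)$ and $\eta$-Lipschitz in $u$. Let $\kappa=1/(\sqrt d\,\eta)$. Marginals of log-concave functions are log-concave \cite{Pre}, so $t\mapsto\log Q(e^{-\kappa(\psi+h_t)})$ is concave. Differentiating twice in $t$ gives $\kappa\Var_{w_t}(\dot h_t)\le w_t(\ddot h_t)$, where $w_t$ is the probability measure proportional to $e^{-\kappa(\psi+h_t)}Q$. Its density lies in $[1/e,e]$, so
\begin{equation}\label{eq:prek}
\Var_Q(\dot h_t)\lesssim\eta\,Q(\ddot h_t).
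\end{equation}
At $t=0$ this reads $\Var_Q(T^*k)\lesssim\eta\,(\Var_Pk-\Var_Q(T^*k))$, which proves (i).

For (ii), take $k=Z_1$ and $\Phi(t)=Qh_t-tPk$. This function is convex, with $\Phi(0)=\Phi'(0)=0$. Since $Q(e^{h_1+Z_2})=1$, Jensen's inequality gives $\Phi(1)\le-\pi(Z)$. By \eqref{eq:prek},
\[
\Var_Q(h_{1/2})\le\int_0^{1/2}\Var_Q(\dot h_t)\,dt\lesssim\eta\,\Phi'(\tfrac12)\le2\eta\,\Phi(1).
\]
Next we use the inequality $z^2\le(2+\Lambda)(e^z-1-z)$, valid for $z\ge-\Lambda$ and $\Lambda\ge0$. Applied to $z=k/2-h_{1/2}=O(\eta)$, it gives $\pi\big((k/2-h_{1/2})^2\big)\lesssim\eta\Phi(\frac12)\le\eta\Phi(1)$. Hence $\Var_PZ_1\lesssim-\eta\,\pi(Z)$. Applied to $z=Z$, it gives $\pi(Z^2)\lesssim-\eta\,\pi(Z)$, and the bound for $Z_2$ follows.
\end{proof}

Call a function $f(\xi,u)$ \emph{degenerate} if $\int fp\,dQ=0$ for every $\xi$ and $\int fp\,dP=0$ for every $u$. Such functions feel the sampling of one marginal only at second order.

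\begin{lemma}\label{lem:one}
Let $(\mu,\nu)$ be $(P,Q)$ or $(Q,P)$. Let $\nu_N$ be the empirical measure of $N$ independent points whose laws average to $\nu$. Let $\hat\pi$ be the entropic coupling of $\mu$ and $\nu_N$, with density $\hat p$. Then
\[
\E\iint\big(\sqrt{\hat p}-\sqrt p\big)^2d\mu\,d\nu_N\lesssim\delta,\qquad\text{and}\qquad\E|\hat\pi f|\lesssim\delta\sup|f|
\]
for every deterministic degenerate $f$.
\end{lemma}

\begin{proof}
Write $z$ for the variable of $\mu$ and $y$ for that of $\nu$, and let $\E_y$ denote integration against $p(z,y)\,d\mu(z)$. We have $\hat p=pe^Z$ with $Z=k(z)-h(y)$, where $k$ and $h$ are differences of potentials, normalized by $\mu k=0$. By Section \ref{sec:dual}, $h(y)=\log\E_ye^k$ for every $y$, and $|k|,|h|,|Z|\le2\sqrt d\,\eta$. Thus $\pi(e^Z)=1$ and $-\pi(Z)=\nu h\ge0$. Lemma \ref{lem:gap}(ii) and $\nu h\lesssim\eta$ give
\begin{equation}\label{eq:bern}
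\mu(k^2)+\nu(h^2)\lesssim\eta\,\nu h .
\end{equation}
On the other hand, $p\,\mu\otimes\nu_N$ is a probability measure, so
\begin{equation}\label{eq:opt}
\nu_Nh=-\hat\pi(Z)=-\KL(\hat\pi\,\|\,p\,\mu\otimes\nu_N)\le0 .
\end{equation}

Let $\mathcal H$ be the deterministic class of all functions $h$ that arise from some value of the sample. Each of them satisfies \eqref{eq:bern}. Each is also the sum of a fixed function, a member of the class in Lemma \ref{lem:cover}(ii), and a constant of size $O(\eta)$. So $\mathcal H$ contains a $C/N$-net of itself with at most $e^{CH}$ elements. For a fixed element $h'$ of this net and $t>0$, Bernstein's inequality and \eqref{eq:bern} give
\[
\mathbb{P}\big(\nu_Nh'\le\tfrac12\nu h'-t\big)\le e^{-cNt/\eta}.
\]
By a union bound and \eqref{eq:opt}, we have $\nu h\le2t+C/N$ with probability at least $1-e^{CH-cNt/\eta}$. Hence $\E\,\nu h\lesssim\delta$, and so $\E\,\mu(k^2)\lesssim\eta\delta$.

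For bounded deterministic $f$, put $G_f(z)=\int f(z,y)p(z,y)\,d(\nu_N-\nu)(y)$. Independence and Lemma \ref{lem:cover}(i) give $\E\,\mu(G_f^2)\lesssim\sup|f|^2H/N$. By Cauchy--Schwarz,
\begin{equation}\label{eq:noise}
\E|\mu(kG_f)|\lesssim\delta\sup|f| .
\end{equation}
Let $\Lambda(y)=\E_y[e^Z-1-Z]=h(y)-\E_yk$. By \eqref{eq:opt} and $\mu k=0$, we have $\nu_N\Lambda\le-\mu(kG_1)$, so $\E\,\nu_N\Lambda\lesssim\delta$. The first claim follows, since $(e^{Z/2}-1)^2\le e^Z-1-Z$. If $f$ is degenerate, then
\[
\hat\pi f=\int\E_y\big[f\,(e^Z-1-Z)\big]\,d\nu_N(y)+\mu(kG_f).
\]
The first term is at most $\sup|f|\cdot\nu_N\Lambda$ in absolute value, and \eqref{eq:noise} bounds the second.
\end{proof}

The decomposition in the next lemma is the one used in limit theorems at fixed $\varepsilon$ \cite{HLP,GLN}; what we need are the bounds on its parts. The supremum bound uses an entropy increment argument from the theory of random walks, as in \cite{BDKY}.

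\begin{lemma}\label{lem:decomp}
Let $F(\xi)\in\mathbb{R}^d$ be measurable with $|F|\le1$, and let $f(\xi,u)=F(\xi)\cdot(u-R(x))$. Then $f=\alpha(x)+\beta(u)+f^\perp$, where $f^\perp$ is degenerate, $P\alpha=Q\beta=0$, and
\[
\|\alpha\|_{L^2(P)}\le\|\beta\|_{L^2(Q)}\le\sqrt d,\qquad\sup|f^\perp|\lesssim\sqrt\eta\,L .
\]
\end{lemma}

\begin{proof}
We have $|f|\le\sqrt d$ and $\int fp\,dQ=0$. Put $g(u)=\int fp\,dP$, which has mean zero, and define
\[
\beta=\sum_{t\ge0}S^tg,\qquad\alpha=-T\beta .
\]
We show below that the series converges uniformly. Then $\beta-S\beta=g$, and it follows that $f^\perp=f-\alpha-\beta$ is degenerate.

By Lemma \ref{lem:gap}(i) there is $h\in L^2(Q)$ with $h-Sh=\beta$. Since $S$ is self-adjoint, Theorem \ref{thm:stab} gives
\[
\|\beta\|_{L^2(Q)}^2=Q(gh)=\E\big[F\cdot\Cov(U,h(U)\mid X)\big]\le\sqrt d\,\|\beta\|_{L^2(Q)} .
\]
As $T$ is a contraction, this proves the $L^2$ bounds.

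Fix $u_0\in\Omega$. Let $q_1(u)=\int p(x,u_0)p(x,u)\,dP$ and $q_{t+1}=Sq_t$. These are probability densities on $\Omega$, and $q_1\lesssim\eta^d$ by \eqref{eq:sup}. Let $I_t=Q(q_t\log q_t)\ge0$, so that $I_1\lesssim L$. Since $\int fp\,dQ=0$, for $t\ge1$ we have
\[
S^tg(u_0)=Q(q_tg)=\pi\big((q_t-Tq_t)f\big).
\]
The relative entropy of $q_t\pi$ with respect to $(Tq_t)\pi$ equals $I_t-P(Tq_t\log Tq_t)$. By Jensen's inequality this is at most $I_t-I_{t+1}$. Pinsker's inequality and Cauchy--Schwarz give
\[
\sum_{t=1}^{t_0}|S^tg(u_0)|\lesssim\sum_{t=1}^{t_0}\sqrt{I_t-I_{t+1}}\lesssim\sqrt{t_0L}.
\]
Lemma \ref{lem:gap}(i) also gives $|S^tg(u_0)|=|Q(q_1S^{t-1}g)|\lesssim\eta^{d/2}(1-c/\eta)^{t-1}$. This proves uniform convergence. For $t_0=\lceil C\eta L\rceil$, the terms with $t>t_0$ sum to $O(1)$. Hence $\sup|\alpha|\le\sup|\beta|\lesssim\sqrt\eta L$.
\end{proof}

\section{Additional Technical Results}

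\begin{lemma}\label{lem:knothe}
Let $p>0$ and $a$ be smooth on the closed cube $\Omega$, with $\int ap\,du=0$. There is a smooth field $v$ with $\dv(pv)=-ap$, such that $v_i$ depends only on $u_1,\dots,u_i$ and vanishes when $u_i=\pm\frac12$. If $p$ and $a$ depend smoothly on a parameter, so does $v$.
\end{lemma}

\begin{proof}
Let $p_i$ and $a_i$ be the integrals of $p$ and $ap$ over the last $d-i$ variables, so that $a_0=0$. Define recursively
\[
v_i=-\frac1{p_i}\int_{-1/2}^{u_i}\Big(a_i+\sum_{j<i}\partial_j(p_iv_j)\Big)(u_1,\dots,u_{i-1},t)\,dt .
\]
Then $\sum_{j\le i}\partial_j(p_iv_j)=-a_i$, which for $i=d$ is the required equation. At $u_i=\frac12$ the integral equals $a_{i-1}+\sum_{j<i}\partial_j(p_{i-1}v_j)$, which is zero by the same identity for $i-1$.
\end{proof}

The last lemma says that few points can have nearly the same rank as $x$ but a very different conditional law.

\begin{lemma}\label{lem:cluster}
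For distinct $x,x'\in B(0,\eta)$, let
\[
V=\int\frac{(p(x,u)-p(x',u))^2}{p(x,u)+p(x',u)}\,dQ(u),\qquad W(x,x')=\frac V{|R(x)-R(x')|},
\]
and set $W(x,x)=0$. Then $W\le\eta$, and $\int W(x,x')\,dP(\xi')\lesssim L$ for every $x\in B(0,\eta)$.
\end{lemma}

\begin{proof}
Let $\lambda=(p(x,\cdot)+p(x',\cdot))Q$, which has mass $2$, and let $\theta=(x-x')/|x-x'|$. The density of $(p(x,\cdot)-p(x',\cdot))Q$ with respect to $\lambda$ is $w=\tanh(\frac12|x-x'|\,\tau)$, where $\tau(u)=\theta\cdot u+\text{const}$. Hence
\[
V=\lambda(w^2)\le2,\qquad|R(x)-R(x')|\ge\theta\cdot(R(x)-R(x'))=\lambda(|\tau|\,|w|).
\]
Since $|w|\le\eta|\tau|$, we get $W\le\eta$. It now suffices to show that
\begin{equation}\label{eq:weak}
P\{W(x,\cdot)\ge1/t\}\lesssim t,\qquad0<t\le1,
\end{equation}
because integrating this tail bound gives $\int W\,dP\lesssim1+\log\eta\le L$.

Suppose that $W(x,x')\ge1/t$. Then $|R(x)-R(x')|\le tV\le2t$. As $|w|\le1$ is an increasing function of $|\tau|$, Chebyshev's association inequality gives $\lambda(|\tau||w|)\ge\frac12\lambda(|\tau|)V$. Hence $\lambda(|\tau|)\le2t$. The log-concave measure $\kappa=p(x',\cdot)Q$ has mean $R(x')$, so
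\[
\int|\theta\cdot(u-R(x'))|\,d\kappa(u)\le4t .
\]
Let $\Sigma$ be its covariance matrix, with eigenvalues $\sigma_1^2\le\dots\le\sigma_d^2\le d$. An isotropic log-concave density is bounded below on $B(0,1/9)$ by a constant depending only on $d$ \cite[Theorem 5.14]{LV}. So the density of $\kappa$ is at least $c/\prod_i\sigma_i$ on the ellipsoid $R(x')+\Sigma^{1/2}B(0,1/9)$. With the last display, this gives $\sigma_1\le|\Sigma^{1/2}\theta|\lesssim t$.

Consider the box centered at $R(x')$ with half-sides $\min(\sigma_i,t)/(9\sqrt d)$ along the eigenvectors of $\Sigma$. It lies in this ellipsoid and in $B(R(x),3t)$. Therefore
\[
\kappa\big(B(R(x),3t)\big)\gtrsim\prod_{i=1}^d\min(1,t/\sigma_i)\gtrsim t^{d-1}.
\]
Integrate over the points $x'$ with $W(x,x')\ge1/t$. Since the second marginal of $\pi$ is $Q$,
\[
t^{d-1}\,P\{W(x,\cdot)\ge1/t\}\lesssim Q\big(B(R(x),3t)\big)\lesssim t^d ,
\]
which is \eqref{eq:weak}.
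\end{proof}

\end{document}
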